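\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\regret}{\text{\itshape regret}}
\newcommand{\base}{\textsf{\upshape Base}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\title{Contextual Bandit Learning with Imperfectly Predictable Rewards}
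\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit learner competes with $N$ policies over $T$ rounds
and $K$ actions. It is given $M$ regressors, one of which predicts the
realized rewards with total squared error at most $\err$. Wei, Luo and
Agarwal (2020) placed the optimal regret between
$\sqrt{\err}\,T^{1/4}+M$ and $\sqrt{M\err}\,T^{1/4}+M$. We close this
gap. Our algorithm, Regressor Duels, has regret
$\order(\sqrt{\err}\,(KT\ln N)^{1/4}+M\ln T)$ against adversarial
contexts and rewards. Together with a variant and a lower bound, it
determines the minimax regret in all five parameters up to a factor
$\ln T$, for $N\ge T\ge 4K$. We also replace $M$ by a quantity
governed by the eluder dimension, find the optimal tradeoff for
unknown $\err$ up to logarithmic factors, and give an oracle-efficient
version for i.i.d.\ data.
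\end{abstract}

\section{Introduction}

In the contextual bandit problem, a learner repeatedly sees a context,
selects one of $K$ actions, and learns the reward of that action only.
Its \emph{regret} is the amount by which it trails the best of $N$
given policies after $T$ rounds. Without further information, the
Exp4 algorithm \citep{auer02} achieves the essentially optimal regret
$\order(\sqrt{KT\ln N})$.

Further information is often at hand. An advertising system, for
instance, may own many models of the revenue from an ad, trained on
different markets. None of them is exact, and it is not known which
one fits the current market. Without contexts, a predictor with total
squared error $\err$ allows $T$ to be replaced by $\err$ in the regret
bound, up to logarithms \citep{rakhlin13,wei18}.

\citet{wei20} showed that contexts change this picture. Suppressing
$K$ and logarithms, the optimal regret with a single predictor is
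$\min\{\sqrt{\err}\,T^{1/4},\sqrt T\}$. For $M$ predictors, the best
of which has error $\err$, and for $M,\err\le\sqrt T$, they proved
\[
 \sqrt{\err}\,T^{1/4}+M
 \ \lesssim\ \text{optimal regret}\ \lesssim\
 \sqrt{M\err}\,T^{1/4}+M .
\]
The gap is polynomial. At $M=\err=T^{1/4}$ the lower bound is
$T^{3/8}$, while the upper bound is no better than ignoring the
predictors. \citet{jia24} point out that tight bounds are available
only for $M=1$. They and \citet{pacchiano24} obtain variance-dependent
bounds for a class of predictors, but need one of them to equal the
expected reward, so that its errors are zero-mean noise. Work on
corrupted rewards \citep{ye23} permits biased errors, but its bounds
retain a $\sqrt T$ term and multiply the corruption by the dimension
of the class. To our knowledge the gap has not been narrowed. We
therefore ask: must the error of the good predictor be paid once for
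every bad one?

We show that it need not. The regret
\begin{equation}\label{eq:main}
 \order\Bigl(\min\bigl\{R_N,\ \sqrt{\err R_N}+\min\{M\ln T,\,R_M\}\bigr\}\Bigr),
 \qquad R_n:=\min\{T,\sqrt{KT\ln n}\},
\end{equation}
is achievable, and it is optimal up to a factor $\ln T$ when
$N\ge T\ge4K$. Even for $M=1$, this reduces the factor
$\sqrt{K\ln N}$ in the bound of \citet{wei20} to $(K\ln N)^{1/4}$.

Our starting point is Regressor Elimination \citep{agarwal12}, which
was designed for i.i.d.\ data and an exact model of the expected
reward. It judges a regressor by its squared error rather than by the
reward of its policy, and it explores only actions that some regressor
recommends. Two facts drive its analysis. If following a regressor is
costly, then that regressor differs from the true one on an action
that one of the two recommends. Moreover, comparisons of squared
errors have variance bounded by their mean, so they converge at a fast
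rate.

Applying elimination directly to our problem gives every regressor an
allowance of $\err$, for a total of $M\err$. Instead, we draw two
regressors from the same distribution. If they disagree on an action
that either considers nearly best, we play it and record which has the
smaller squared error. By symmetry, the expected loss we assign in
this \emph{duel} is proportional to the expected disagreement,
\emph{whatever the rewards are}. This restores the fast rate with no
stochastic assumption, and it is our main technical step. If the two
regressors agree, their prediction locates the relevant rewards in a
short interval, and an ordinary bandit algorithm is run on that
interval.

Section~\ref{sec:setup} defines the problem. Sections~\ref{sec:algo}
and~\ref{sec:analysis} give the algorithm and its analysis, and
Section~\ref{sec:lb} gives the lower bound. Section~\ref{sec:eluder}
treats exponentially large regressor classes,
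Section~\ref{sec:unknown} treats unknown $\err$, and
Section~\ref{sec:oracle} treats computation.

\section{Problem Setup}\label{sec:setup}

Let $\X$ be a set of contexts and $\A=\{1,\dots,K\}$. We are given a
set $\Pi$ of $N$ policies $\pi:\X\to\A$ and a set $F$ of $M$
regressors $f:\X\times\A\to[0,1]$, where $K,N,T\ge2$. No relation
between $\Pi$ and $F$ is assumed. In round $t$ the learner sees $x_t$,
picks $a_t$, and observes the entry $r_t(a_t)$ of a reward vector
$r_t\in[0,1]^K$. The sequence $(x_t,r_t)_{t\le T}$ is either arbitrary
and fixed in advance (the \emph{adversarial} setting) or i.i.d.\ (the
\emph{stochastic} setting). We measure
\[
 \regret_T=\max_{\pi\in\Pi}\ \E\sum_{t=1}^T\bigl[r_t(\pi(x_t))-r_t(a_t)\bigr].
\]

\begin{assumption}[Predictability]\label{ass:pred}
There is an $f^*\in F$ whose errors
$\epsilon_t:=\max_a|r_t(a)-f^*(x_t,a)|$ satisfy
$\E\sum_t\epsilon_t^2\le\err$.
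\end{assumption}

This is the model of \citet{wei20}, written with rewards and with the
predictions included in the context. As in their treatment of multiple
predictors, $\err>0$ is known, except in Section~\ref{sec:unknown}.

\section{Algorithm}\label{sec:algo}

Regressor Duels (Algorithm~\ref{alg:duel}) has a resolution $\sigma$,
below which disagreements are ignored. It keeps a distribution $P_t$
over regressors and runs a contextual bandit algorithm \base{} for
$\Pi$. Unless stated otherwise, \base{} is Exp4, whose regret on every
fixed sequence is at most $\sqrt{2KT\ln N}$
\citep[Theorem~4.2]{bubeck12}, and hence at most $\sqrt2R_N$.

\begin{algorithm}[ht]
\caption{Regressor Duels}\label{alg:duel}
\textbf{Input:} regressors $F$, resolution $\sigma>0$, algorithm \base.\\[3pt]
\textbf{Notation} (ties go to the smallest action; $\clip_c$ is projection onto $[-c,c]$):\\
$\pi_f(x):=\argmax_af(x,a)$, \ $v_t(f):=\max_af(x_t,a)$, \
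$A_t(f):=\{a:f(x_t,a)\ge v_t(f)-3\sigma\}$.\\
$\phi_t(f,a):=a$ if $a\in A_t(f)$, and $\pi_f(x_t)$ otherwise.\\
$\alpha_t(f,g):=\argmax_{a\in A_t(f)\cup A_t(g)}|f(x_t,a)-g(x_t,a)|$.\\
The \emph{stake} $S_t(f,g)$ is this maximum if it exceeds $\sigma$, and $0$ otherwise.\\[3pt]
\textbf{Algorithm:} Let $P_1$ be uniform on $F$. For $t=1,\dots,T$:
\begin{enumerate}
\item Observe $x_t$, obtain an action $b_t$ from \base, and draw
$f_t,g_t\sim P_t$ independently.
\item If $S_t(f_t,g_t)>0$, hold a \emph{duel}: play
$a_t=\alpha_t(f_t,g_t)$ and let $y_t\equiv0$.
\item Otherwise play $a_t=\phi_t(f_t,b_t)$ and let
$y_t(a)=\clip_{5\sigma}\bigl(r_t(\phi_t(f_t,a))-v_t(f_t)\bigr)$.
\item Give \base{} the reward $\frac12+y_t(b_t)/(10\sigma)$. Compute
$P_{t+1}$ by rule (L) or (E).
\end{enumerate}
\end{algorithm}

The update in Step~4 uses the following loss. With $a=\alpha_t(f,g)$,
let
\[
 s_t(g,f)=\sign\bigl((g(x_t,a)-r_t(a))^2-(f(x_t,a)-r_t(a))^2\bigr),
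 \qquad
 \ell_t(g)=S_t(f_t,g)\,\frac{1+2s_t(g,f_t)}{3}.
\]
Thus $g$ pays the stake if it predicts worse than $f_t$, and earns a
third of the stake if it predicts better. The learner always knows
$\ell_t(g_t)$. We use one of two rules throughout a run.

\paragraph{(L) Log-barrier.} Put
$\hat\ell_t(g)=\ell_t(g)\one\{g=g_t\}/P_t(g)$ and
$1/P_{t+1}(g)=1/P_t(g)+(\hat\ell_t(g)-\nu_t)/6$. Here $\nu_t$ is the
unique scalar that makes $P_{t+1}$ a positive probability vector.

\paragraph{(E) Exponential weights.} Partition $F$ into at most $K+1$
classes: the regressors with zero stake against $f_t$, and the others
according to $\alpha_t(f_t,\cdot)$. The learner knows $\ell_t$ on the
whole class $[g_t]$ of $g_t$. Let $W_t\in[0,1]$ be fixed before the
draw and bound all stakes within the support of $P_t$. Until
Section~\ref{sec:eluder} we take $W_t=1$. Put
$\hat\ell_t(g)=(\ell_t(g)+W_t/3)\one\{g\in[g_t]\}/P_t([g_t])$ and
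$P_{t+1}(g)\propto P_t(g)e^{-\eta\hat\ell_t(g)}$.

\medskip
The map $\phi_t$ is the action remapping of \citet{wei20}. Playing an
action on which plausible regressors disagree, and otherwise deferring
to another algorithm, is also the design of \citet{jia24}. A duel
resembles a Scheff\'e test \citep{devroye01}, and learning from duels
with a bandit algorithm resembles sparring \citep{ailon14}. The
log-barrier update and its analysis are standard
\citep{foster16,wei18}.

\section{Regret Analysis}\label{sec:analysis}

Only errors above the resolution matter. Define
\[
 c_t=\epsilon_t\one\{\epsilon_t>\sigma/2\},\qquad
 C_\sigma=\E\sum_tc_t\le\frac{2\err}{\sigma},\qquad
 z_t(f)=S_t(f,f^*)+c_t,\qquad
 r_t^{\max}=\max_ar_t(a).
\]

\begin{theorem}\label{thm:main}
In both settings and for every $\sigma>0$, Regressor Duels satisfies
\[
 \regret_T\le15\sigma R_N+204\,\err/\sigma+6G,
\]
where $G=48M\ln T$ under rule \textup{(L)}, and $G=9\sqrt{KT\ln M}$
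under rule \textup{(E)} with $\eta=\sqrt{\ln M/(2KT)}$. In particular,
the regret \eqref{eq:main} is achievable.
\end{theorem}

\begin{proof}
Fix $\pi\in\Pi$. We use Lemmas~\ref{lem:duel} and~\ref{lem:transfer},
proved below. In a round without a duel, parts~1 and~2 of
Lemma~\ref{lem:transfer} show that clipping changes each coordinate of
$y_t$ by at most $z_t(f_t)$. Adding part~3,
\begin{equation}\label{eq:regular}
 r_t(\pi(x_t))-r_t(\phi_t(f_t,b_t))\le y_t(\pi(x_t))-y_t(b_t)+4z_t(f_t).
\end{equation}
In a duel we have $a_t\in A_t(f_t)\cup A_t(g_t)$ and
$\sigma<S_t(f_t,g_t)$, so part~2 gives
\begin{equation}\label{eq:duelcost}
 r_t^{\max}-r_t(a_t)\le6S_t(f_t,g_t)+2z_t(f_t)+2z_t(g_t).
\end{equation}
Since $f_t$ and $g_t$ have the same conditional law, the expected
regret to $\pi$ is at most
\[
 \E\sum_t\bigl[y_t(\pi(x_t))-y_t(b_t)\bigr]
 +6\,\E\sum_t\bigl[S_t(f_t,g_t)+S_t(f_t,f^*)\bigr]+6C_\sigma .
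\]
The updates of $P_t$ never use the actions of \base. Hence, given the
environment and all the pairs $(f_t,g_t)$, \base{} faces a fixed
sequence, and the first term is at most $10\sigma\cdot\sqrt2R_N$. By
Lemma~\ref{lem:duel}, the rest is at most $102C_\sigma+6G$. (If $M=1$,
all stakes vanish and the lemma is not needed.) For \eqref{eq:main},
take $\sigma=\sqrt{\err/R_N}$ and run whichever of (L), (E) and plain
Exp4 has the best bound.
\end{proof}

The next lemma bounds the total disagreement. For later use, it allows
rounds to be skipped.

\begin{lemma}\label{lem:duel}
Suppose pairs are drawn and $P_t$ is updated in a random set $\T$ of
rounds, where $t\in\T$ is decided before the draw in round $t$. Then
\[
 \E\sum_{t\in\T}\bigl[S_t(f_t,g_t)+S_t(f_t,f^*)\bigr]\le16C_\sigma+G,
\]
with $G=48M\ln T$ under \textup{(L)} and
$G=3\ln M/\eta+6\eta K\,\E\sum_{t\in\T}W_t$ under \textup{(E)}.
Under \textup{(E)}, regressors may also be deleted between rounds,
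provided $f^*$ is present in every round of $\T$.
\end{lemma}

\begin{proof}
All sums are over $\T$. Let $\E_t$ condition on the environment and on
everything before the draw. The pair $(f_t,g_t)$ is exchangeable,
$S_t$ is symmetric and $s_t$ is antisymmetric. Therefore
\begin{equation}\label{eq:meanvar}
 \E_t[\ell_t(g_t)]=\tfrac13\E_t[S_t(f_t,g_t)],
 \qquad\text{while}\qquad
 \ell_t(g_t)^2\le S_t(f_t,g_t).
\end{equation}
This takes the place of Lemma~4.2 of \citet{agarwal12}.

Next let $S=S_t(f_t,f^*)$. We claim that
\begin{equation}\label{eq:star}
 \ell_t(f^*)\le-\tfrac13S+\tfrac83c_t .
\end{equation}
This is clear if $S=0$. If $\epsilon_t<S/2$, then $f^*$ is strictly
closer than $f_t$ to the reward at $\alpha_t(f_t,f^*)$, so
$\ell_t(f^*)=-S/3$. In the remaining case
$\epsilon_t\ge S/2>\sigma/2$, so $c_t\ge S/2$, and the claim follows
from $\ell_t(f^*)\le S$.

Write $X=\E\sum S_t(f_t,g_t)$ and $Y=\E\sum S_t(f_t,f^*)$. By
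\eqref{eq:meanvar} and \eqref{eq:star},
\begin{equation}\label{eq:XY}
 \tfrac13(X+Y)-\tfrac83C_\sigma\le\E\sum\bigl[\ip{P_t}{\ell_t}-\ell_t(f^*)\bigr].
\end{equation}
Given $f_t$, the vector $\ell_t$ is fixed and $g_t\sim P_t$. So
$\hat\ell_t$ is unbiased for $\ell_t$ under (L), and for
$\ell_t+W_t/3$ under (E).

For (L), apply Lemma~\ref{lem:omd}(1) with the comparator $u$ that
puts mass $1-1/T$ on $f^*$ and spreads mass $1/T$ uniformly. Then
$Mu(g)\ge1/T$ for all $g$, and
$\ip{u}{\ell_t}\le\ell_t(f^*)+4/(3T)$. By \eqref{eq:meanvar}, the
right side of \eqref{eq:XY} is at most $6M\ln T+X/6+4/3$. Rearranging,
\[
 X+2Y\le16C_\sigma+36M\ln T+8\le16C_\sigma+48M\ln T .
\]

For (E), start the unnormalized weights at $1$. Since
$\hat\ell_t\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, an update
changes the logarithm of the total weight by at most
$-\eta\ip{P_t}{\hat\ell_t}+\frac{\eta^2}2\ip{P_t}{\hat\ell_t^2}$.
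Deletions only lower it. Comparing with the weight of $f^*$ after the
last round of $\T$,
\[
 \sum\bigl[\ip{P_t}{\hat\ell_t}-\hat\ell_t(f^*)\bigr]
 \le\frac{\ln M}\eta+\frac\eta2\sum\ip{P_t}{\hat\ell_t^2}.
\]
Each class contributes at most $(4W_t/3)^2$ to the conditional mean of
$\ip{P_t}{\hat\ell_t^2}$, and $(K+1)(4W_t/3)^2\le4KW_t$. So the right
side of \eqref{eq:XY} is at most $\ln M/\eta+2\eta K\,\E\sum W_t$.
\end{proof}

It remains to convert disagreement into regret. As in Lemma~4.3 of
\citet{agarwal12}, it suffices to compare $f$ and $f^*$ on the actions
that one of them favors.

\begin{lemma}\label{lem:transfer}
For every $f\in F$ and every round $t$, with $z=z_t(f)$ and $v=v_t(f)$:
\begin{enumerate}
\item $|r_t^{\max}-v|\le\frac32\sigma+z$.
\item For $a\in A_t(f)$ we have $r_t(a)\ge v-\frac92\sigma-z$, and
hence $r_t^{\max}-r_t(a)\le6\sigma+2z$.
\item For every $a$ we have $r_t(a)\le r_t(\phi_t(f,a))+2z$.
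\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta$ be the largest value of $|f(x_t,a)-f^*(x_t,a)|$ on
$U=A_t(f)\cup A_t(f^*)$, and let $\theta=\delta+\epsilon_t$. Since
$\delta\le\sigma+S_t(f,f^*)$ and $\epsilon_t\le\sigma/2+c_t$, we have
$\theta\le\frac32\sigma+z$.

Both greedy actions lie in $U$, so $|v-v_t(f^*)|\le\delta$. Also
$|r_t^{\max}-v_t(f^*)|\le\epsilon_t$, which gives part~1. On $U$ we
have $|r_t(a)-f(x_t,a)|\le\theta$, which gives part~2.

Part~3 is trivial for $a\in A_t(f)$, so let $a\notin A_t(f)$. If
$a\in A_t(f^*)$, then $r_t(a)\le f(x_t,a)+\theta\le v-3\sigma+\theta$.
If not, then
$r_t(a)\le v_t(f^*)-3\sigma+\epsilon_t\le v-3\sigma+\theta$ as well.
Since $r_t(\pi_f(x_t))\ge v-\theta$, the remapping loses at most
$2\theta-3\sigma\le2z$.
\end{proof}

\section{Lower bound}\label{sec:lb}

We now show that \eqref{eq:main} is tight up to a factor
$\order(\ln T)$. The basic instance, a single hidden good action, is
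that of \citet{wei20}. To bring in $\ln N$ and $\ln M$, we take a
product of independent copies, as \citet{agarwal12} do. Let
$\underline R_n=\min\{T,\sqrt{KT\ln n/\ln T}\}$.

\begin{theorem}\label{thm:lb}
Let $N\ge T\ge4K$, $M\ge1$ and $\err>0$. In either setting, for every
algorithm there are at most $N$ policies, at most $M$ regressors and
an environment satisfying Assumption~\ref{ass:pred} such that
\[
 \regret_T=\Omega\Bigl(\min\bigl\{\underline R_N,\
 \sqrt{\err\underline R_N}+\min\{M,\underline R_M\}\bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $0<\Delta\le1/2$, $m\ge1$, $n\ge2$ and $w=\lceil n/(K-1)\rceil$,
with $mnw\le T$. There are $m$ blocks of $w$ contexts, and one filler
context. In the adversarial setting each block context occurs exactly
$n$ times. In the stochastic setting it has probability $n/T$. In each
block, designate $n$ pairs $(x,a)$ with $a\ne1$ as \emph{cells}.

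The \emph{null} reward is $1/2$ for action $1$ and $1/2-\Delta$ for
every other action. The true reward is the same, except that one
hidden cell in each block pays $1/2+\Delta$. Let $\Pi$ consist of the
optimal policies for the $n^m$ choices of hidden cells, and make this
choice uniformly at random. The regret of every round is then
nonnegative.

Consider one block. Fix the contexts, the algorithm's coins and the
other hidden cells, and run the algorithm with null rewards in this
block. Rank its cells by the time of first play, with unplayed cells
last. The rank $s$ of the hidden cell is uniform on $\{1,\dots,n\}$.
The true run agrees with this run until the hidden cell is played. So
either $s-1$ other cells are played, or the hidden cell is missed in
all $\tau$ occurrences of its context. The regret in the block is thus
at least $\Delta\min\{s-1,\tau\}$.

We have $\Prob(s-1\ge n/8)\ge1/2$. Either $\tau=n$, or $\tau$ is
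binomial with mean $n$, in which case
$\Prob(\tau\le n/8)\le e^{n/8}\E e^{-\tau}\le e^{-n/2}<3/8$. So the
minimum is at least $n/8$ with probability at least $1/8$. Summing
over blocks, some choice of hidden cells gives
\begin{equation}\label{eq:blocks}
 \regret_T\ge\Delta mn/64 .
\end{equation}

Given $L\ge T$, choose
$m=\min\{\lfloor\ln L/\ln T\rfloor,\lfloor T/(4K)\rfloor\}$ and
$n=\lfloor\frac12\sqrt{KT/m}\rfloor$. Then $K\le n\le T$, so
$n^m\le L$ and $mnw\le4mn^2/K\le T$. Also
$mn\ge\frac14\sqrt{KTm}=\Omega(\underline R_L)$. We apply
\eqref{eq:blocks} in two ways.

First, let $F$ contain only the null reward, and take $L=N$ and
$\Delta=\frac12\min\{1,\sqrt{\err/(mn)}\}$. The expected total error
is $4\Delta^2mn\le\err$, and the regret is
$\Omega(\min\{\underline R_N,\sqrt{\err\underline R_N}\})$.

Second, for $M\ge2$, let $F$ contain all $n^m$ reward functions, so
that the error is zero, and take $\Delta=1/2$. If $M\ge T$, the choice
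$L=\min\{M,N\}$ gives regret
$\Omega(\min\{\underline R_N,\underline R_M\})$. If $M<T$, take $m=1$
and $n=\min\{M,\lfloor\frac12\sqrt{KT}\rfloor\}$, which gives regret
$\Omega(\min\{M,\sqrt{KT}\})=\Omega(\min\{M,\underline R_M\})$. The
larger of the two bounds proves the theorem.
\end{proof}

\section{Analysis of large regressor classes}\label{sec:eluder}

The additive $M$ is unavoidable in general, but it can be avoided for
structured classes. Let $d\ge1$ bound the \emph{eluder dimension} of
$F$ at scale $1/T$ \citep{russo13}. That is, for every $\Delta\ge1/T$,
a sequence of points $\zeta_i\in\X\times\A$ has length at most $d$ if
for each $i$ there are $f,g\in F$ with
$|f(\zeta_i)-g(\zeta_i)|>\Delta$ and
$\sum_{k<i}(f(\zeta_k)-g(\zeta_k))^2\le\Delta^2$.

\begin{theorem}\label{thm:eluder}
In both settings, there is an algorithm with regret
\[
 \order\bigl(\sqrt{\err R_N}+d\,(K\ln M+\ln T)\ln T\bigr).
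\]
\end{theorem}

Again the complexity of $F$ does not multiply $\err$. For example, a
$1/T$-net of bounded linear regressors in $p$ dimensions has both
$\ln M$ and $d$ of order $p\ln T$, so the additive term is
$\order(Kp^2\ln^3T)$.

We add Regressor Elimination to the duels, but run it on a small
random sample of rounds, so that each regressor needs only a small
allowance. Subsampling against corruption is due to
\citet{lykouris18}. Down-weighting uncertain points follows
\citet{ye23} and \citet{jia24}, and the counting argument follows
\citet{russo13}.

\begin{proof}
Set
\[
 \sigma=\max\{1/T,\sqrt{\err/R_N}\},\quad J=\lceil\log_2T\rceil,\quad
 \rho=\frac1{Jd},\quad\beta=\frac{2\rho\err}\sigma+\ln T,\quad\eta=\frac\rho K .
\]
Let $F_t$ be the set of regressors surviving at the start of round
$t$. Among the actions in $\bigcup_{f\in F_t}A_t(f)$, let $u_t$ be one
at which their predictions span the longest interval $I_t$. Put
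$W_t=|I_t|\one\{|I_t|>\sigma\}$, which bounds all stakes within $F_t$.

Toss an independent coin $\xi_t\in\{0,1\}$ with mean $\rho$. If
$\xi_tW_t=0$, run a round of Algorithm~\ref{alg:duel} on $F_t$ with
rule (E). Otherwise hold an \emph{audit}: play $u_t$, use
$y_t\equiv0$ for \base, and let $\tilde r_t$ be the projection of
$r_t(u_t)$ onto $I_t$. Charge each $f\in F_t$ the amount
$(f(x_t,u_t)-\tilde r_t)^2/W_t$, and delete those whose total charge
exceeds $\beta$. If no regressor is left, play arbitrarily with
$y_t\equiv0$ and $W_t=0$.

The charge to $f^*$ in round $t$ is at most $\xi_t\kappa_t$, where
$\kappa_t=\min\{1,\epsilon_t^2/\sigma\}$. These variables are
independent, and $\E e^{\xi_t\kappa_t}\le\exp(2\rho\E\kappa_t)$. By
Markov's inequality, $f^*$ is deleted with probability at most
$\exp(2\rho\err/\sigma-\beta)=1/T$.

Next we bound the total width of the audits. Group them by the
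interval $(\Delta,2\Delta]$ containing $W_t$, where
$\Delta=2^k\sigma<1$ and $k\ge0$. There are at most $J$ groups.
Consider an audit $t$ and regressors $f,g\in F_t$ attaining the
endpoints of $I_t$. Each has been charged at most $\beta$ so far, so
over the earlier audits $s$ of the same group,
\[
 \sum_s(f(x_s,u_s)-g(x_s,u_s))^2\le2\Delta\cdot4\beta .
\]
Maintain lists, initially empty, and append audit $t$ to the first
list over which this sum is at most $\Delta^2$. At most
$8\beta/\Delta+1$ lists are used. Each has length at most $d$, by the
definition of the eluder dimension. So the widths in the group total
at most $2\Delta d(8\beta/\Delta+1)\le d(16\beta+2)$. Since $\xi_t$ is
independent of $W_t$,
\[
 \rho\,\E\sum_tW_t=\E\sum_t\xi_tW_t\le V:=32\err/\sigma+Jd(16\ln T+2).
\]

Now repeat the proof of Theorem~\ref{thm:main}. On the non-audit
rounds with $f^*\in F_t$, Lemma~\ref{lem:duel} applies with
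$G\le3KJd\ln M+6V$. In an audit with $f^*\in F_t$, we have
$u_t\in A_t(f)$ for some $f\in F_t$, so Lemma~\ref{lem:transfer}
bounds the regret by $6\sigma+2z_t(f)\le8W_t+2c_t$. After $f^*$ is
deleted, the regret of a round exceeds $y_t(\pi(x_t))-y_t(b_t)$ by at
most $2$, which adds at most $2$ in expectation overall. Hence
$\regret_T\le15\sigma R_N+104C_\sigma+6G+8V+2$, as required.
\end{proof}

\section{Removing the dependence on $\err$}\label{sec:unknown}

When $\err$ is unknown, \citet{wei20} show that the known-$\err$ rate
cannot be attained for all $\err$ at once. For $M=1$ and $\err\ge1$
they achieve $\sqrt\err\,T^{1/3}$, again suppressing $K$ and
logarithms. We determine the whole tradeoff, in the spirit of
\citet{lattimore15}, in terms of the regret $B$ that one accepts under
perfect predictions.

\begin{theorem}\label{thm:unknown}
Let $\bar R=\sqrt{KT\ln(NT)}$.
\begin{enumerate}
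\item Let $1\le B\le\bar R\le T$ and $H=\bar R^2/B$. In both settings,
an algorithm that is not given $\err$ achieves regret
$\order\bigl((B+M+\min\{\err^{2/3}H^{1/3},H\})\ln^2T\bigr)$.
\item Let $B\ge K$ and $H_0=KT/B$. Consider adversarial problems with
one regressor and at most $KT$ policies. If an algorithm has regret at
most $B$ whenever the regressor is exact, then for every $\err$ it has
regret at least $\frac1{64}\min\{\err^{2/3}H_0^{1/3},H_0\}-1$ on some
such problem with error at most $\err$.
\end{enumerate}
\end{theorem}

For example, $B=T^{1/3}$ gives
$T^{1/3}+M+\min\{\err^{2/3}T^{2/9},T^{2/3}\}$ up to the suppressed
factors. This is at most the earlier bound, improves its worst case
from $T^{5/6}$ to $T^{2/3}$, and allows $T^{1/3}$ regressors at no
extra cost.

\begin{proof}[Proof of part 1]
Let $\sigma_j=2^jB/\bar R$ for $j=0,\dots,J$, where $J=\order(\ln T)$
is the first index with $\sigma_J\ge2$. Each \emph{level} $j$ keeps
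its own distribution over $F$, using rule (L) at resolution
$\sigma_j$. We mark its quantities by a superscript $j$.

The algorithm runs in epochs $i=0,1,\dots$. In a round of epoch $i$,
it polls the levels $J,J-1,\dots,i$ in this order. A polled level
draws its pair and later updates. The first level with a positive
stake, called $j_t$, holds its duel, and polling stops. If there is no
duel, a \emph{master}, restarted in each epoch, chooses a level
$j_t\ge i$ and an action $b_t$, and we play
$a_t=\phi_t^{j_t}(f_t^{j_t},b_t)$. Define
\begin{align*}
 h_t&=\max_{j\text{ polled}}\bigl(v_t(f_t^j)-2\sigma_j\bigr),\qquad
 y_t(j,a)=\clip_{6\sigma_j}\bigl(r_t(\phi^j_t(f_t^j,a))-h_t\bigr),\\
 q_t&=\bigl(h_t-6\sigma_{j_t}-r_t(a_t)\bigr)_++\sigma_{j_t}\one\{\text{duel}\}.
\end{align*}
When called, the master receives $y_t(j_t,b_t)$. It is specified in
Lemma~\ref{lem:master} below. Epoch $i$ ends once the observed values
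$q_t$ in it total at least $B4^i$. Since $q_t\le2$, they total at most
$3B4^i$. In epoch $J$ they vanish, so that epoch never ends.

Fix $\pi\in\Pi$ and a level $k^*$. Let $Z_t$ be the sum of
$S^j_t(f^j_t,g^j_t)+z^j_t(f^j_t)+z^j_t(g^j_t)$ over the polled levels
$j\ge k^*$. Whether a level is polled is decided before its draw, so
Lemma~\ref{lem:duel} gives
\[
 \E\sum_tZ_t\le\sum_{j\ge k^*}\bigl(34C_{\sigma_j}+96M\ln T\bigr).
\]
Consider a round of epoch $i$, and let $k=\max\{i,k^*\}$. If level $k$
is polled, Lemma~\ref{lem:transfer}(1) gives
\begin{equation}\label{eq:top}
 r_t^{\max}\le h_t+\tfrac72\sigma_k+Z_t .
\end{equation}
We bound the regret of the round in three cases.
\begin{itemize}
\item In a duel at a level $j_t\ge k$, it is at most $6Z_t$ by
\eqref{eq:duelcost}.
\item In a duel at a level $j_t<k$, level $k$ was polled. Also
$r_t(a_t)\ge h_t-3\sigma_k-q_t$ and $q_t\ge\sigma_i=2^{i-k}\sigma_k$.
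By \eqref{eq:top}, the regret is at most $8\cdot2^{k-i}q_t+Z_t$.
\item Without a duel, \eqref{eq:top} and Lemma~\ref{lem:transfer}(3)
give $r_t(\pi(x_t))\le h_t+y_t(k,\pi(x_t))+3Z_t$. By definition,
$r_t(a_t)\ge h_t+y_t(j_t,b_t)-q_t$. So the regret is at most
$y_t(k,\pi(x_t))-y_t(j_t,b_t)+q_t+3Z_t$.
\end{itemize}
By Lemma~\ref{lem:master}, apart from the $Z_t$ terms, an epoch that
is reached costs $\order(B4^k+B\ln T)$ in conditional expectation.

It remains to pay for the epochs beyond $k^*$. In an epoch
$i\ge k^*$, Lemma~\ref{lem:transfer} gives $h_t\le r_t^{\max}+Z_t$ and
$r_t(a_t)\ge r_t^{\max}-6\sigma_{j_t}-2Z_t$. In a duel we also have
$\sigma_{j_t}\le Z_t$. Hence $q_t\le4Z_t$. If an epoch $i>k^*$ is
reached, then the $q_t$ of epoch $i-1$ total at least $B4^{i-1}$.
Therefore
$\sum_{i>k^*}B4^i\one\{\text{epoch $i$ is reached}\}\le16\sum_tZ_t$.
Using $B4^{k^*}=H\sigma_{k^*}^2$, we conclude that
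\[
 \regret_T=\order\Bigl(H\sigma_{k^*}^2\ln T+(B+M)\ln^2T+\sum_{j\ge k^*}C_{\sigma_j}\Bigr).
\]
If $\err\ge H$, take $k^*=J$, for which $\sigma_J<4$ and
$C_{\sigma_J}=0$. Otherwise take the first level with
$\sigma_{k^*}\ge(\err/H)^{1/3}$. Then
$H\sigma_{k^*}^2\le B+4\err^{2/3}H^{1/3}$, and the last sum is at most
$4\err/\sigma_{k^*}\le4\err^{2/3}H^{1/3}$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\Delta=\frac12\min\{1,(\err/H_0)^{1/3}\}$ and
$w=\lceil4B/(K\Delta)\rceil\le8B/(K\Delta)$. The claimed bound equals
$\Delta^2H_0/16-1$, which is at most $\frac\Delta2(T/w-1)$. So we may
assume $w\le T$.

Use one block of the construction in Theorem~\ref{thm:lb}, with $w$
contexts shown $\lfloor T/w\rfloor$ times each, and with
$n=w(K-1)\ge2B/\Delta$ cells. Add the constant policy $1$, for
$n+1\le KT$ policies in total. The regressor is the null reward. Under
null rewards, the algorithm plays cells at most $B/\Delta\le n/2$
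times in expectation. So some cell is never played with probability at
least $1/2$. Make it the hidden cell, which leaves this probability
unchanged. The error is at most $4\Delta^2T/w\le\Delta^3H_0\le\err$,
and the regret is at least $\frac\Delta2(T/w-1)$.
\end{proof}

The master combines Exp4 with the multi-scale update of
\citet{bubeck17}.

\begin{lemma}\label{lem:master}
There is a master such that, conditionally on the start of epoch $i$,
for all $k\ge i$ and $\pi\in\Pi$,
\[
 \E\sum_t\bigl[y_t(k,\pi(x_t))-y_t(j_t,b_t)\bigr]=\order(B4^k+B\ln T),
\]
where the sum is over the rounds of the epoch in which it is called.
\end{lemma}

\begin{proof}
Let $\gamma=B/(KT)$, $\eta_j=\gamma/(6\sigma_j)^2$,
$\mu_j=\gamma/(6\sigma_j)$ and
$\mu=K\sum_{j\ge i}\mu_j\le\bar R/(3T)\le1/3$. The master keeps a
distribution $Q_t$ on pairs $(j,\pi')$ with $j\ge i$ and
$\pi'\in\Pi$, initially $Q_1(j,\pi')\propto4^{-j}$. It samples
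$(j_t,b_t)$ from
\[
 p_t(j,a)=(1-\mu)\sum_{\pi':\,\pi'(x_t)=a}Q_t(j,\pi')+\mu_j .
\]
It then forms
$\hat y_t(j,\pi')=y_t(j_t,b_t)\one\{(j,\pi'(x_t))=(j_t,b_t)\}/p_t(j_t,b_t)$
and updates as in Lemma~\ref{lem:omd}(2), with rate $\eta_j$ on level
$j$. That lemma applies because
$\eta_j|\hat y_t(j,\pi')|\le6\eta_j\sigma_j/\mu_j=1$.

We have $1/\eta_j=36B4^j/\ln(NT)$ and $Q_1(k,\pi)\ge4^{-J}/(2N)$, and
level $j$ has initial mass at most $4^{i-j}$. So the first two terms
in Lemma~\ref{lem:omd}(2) are $\order(B4^k)$. Let $\E_t$ average over
the master's draw. Each pair $(j,a)$ contributes at most
$\eta_j(6\sigma_j)^2/(1-\mu)\le\frac32\gamma$ per round to the mean of
the third term, which is therefore $\order(B\ln T)$. Finally,
\[
 \E_t\bigl[y_t(k,\pi(x_t))-y_t(j_t,b_t)\bigr]
 \le(1-\mu)\E_t\bigl[\hat y_t(k,\pi)-\ip{Q_t}{\hat y_t}\bigr]
 +6\mu\sigma_k+\gamma K(J+1).
\]
Over $T$ rounds, the last two terms total at most $2^{k+1}B+(J+1)B$.
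\end{proof}

\section{Removing the enumeration of $\Pi$}\label{sec:oracle}

In the stochastic setting, \citet{wei20} also consider algorithms that
access $\Pi$ only through an oracle, which returns the best policy on
a list of contexts and reward vectors. Their bound is
$M^{2/3}(\err T)^{1/3}$. The additive rate holds here too.

\begin{theorem}\label{thm:oracle}
In the stochastic setting, regret
$\order(\sqrt\err\,(KT\ln(NT))^{1/4}+M\ln T)$ is achievable with a
number of operations and oracle calls polynomial in $T,K,M$ and
$\ln N$. (We treat the scalar root-finding in rule \textup{(L)} as
exact.)
\end{theorem}

\begin{proof}
Let \base{} be the algorithm of \citet{agarwal14}. It is
oracle-efficient, and with probability $1-\delta$ its regret on $n$
i.i.d.\ rounds is
$\order(\sqrt{Kn\ln(nN/\delta)}+K\ln(nN/\delta))$. Taking $\delta=1/T$
and using the trivial bound $n$, its expected regret is
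$\order(\sqrt{Kn\ln(NT)})$ for $n\le T$.

Group the rounds into consecutive pairs, and the pairs into epochs of
lengths $1,2,4,\dots$. An unpaired last round costs at most $1$. At
the start of an epoch, restart \base, and let $\bar P$ be the average
of $P_t$ over the odd rounds of the previous epoch (uniform in the
first epoch). A \emph{regular move} draws $\bar f_t\sim\bar P$,
obtains $b_t$ from \base, and plays $\phi_t(\bar f_t,b_t)$. In an even
round, make a regular move and reward \base{} as in Steps~3 and~4,
with $\bar f_t$ in place of $f_t$. In an odd round, draw
$f_t,g_t\sim P_t$, duel if the stake is positive, and update by (L).
If there is no duel, make a regular move with a copy of \base{} that
is then discarded.

Within an epoch, \base{} sees conditionally i.i.d.\ data. By
\eqref{eq:regular}, the even rounds cost at most
\[
 \order\bigl(\sigma\sqrt{KT\ln(NT)}\bigr)+4C_\sigma
 +4\,\E\sum_{t\text{ even}}S_t(\bar f_t,f^*).
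\]
The context $x_t$ is independent of $P_t$ and $\bar P$, and the epochs
double. So the last expectation is at most
$1+2\,\E\sum_{t\text{ odd}}S_t(f_t,f^*)$. Always making the regular
move in an odd round would have the same expected regret as the next
even round. Replacing it by a duel adds at most the right side of
\eqref{eq:duelcost}. Lemma~\ref{lem:duel}, applied to the odd rounds,
now gives regret
$\order(\sigma\sqrt{KT\ln(NT)}+\err/\sigma+M\ln T)$. Optimizing over
$\sigma$ finishes the proof.
\end{proof}

\section{Conclusion}

The cost of imperfect predictions and the cost of finding the right
predictor add. For fixed $K$ and polynomially many policies, and up to
logarithms, predictors improve the worst-case regret exactly when
$\err$ and $M$ are each small compared with $\sqrt T$. This was
previously known only when their product is small.

Some questions remain. Our bounds differ by logarithmic factors,
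including a power of $\ln N$ in Theorem~\ref{thm:unknown}, and the
lower bounds do not cover very small policy classes. In
Theorem~\ref{thm:eluder}, an additive $\min\{d,\sqrt{KT}\}$ is
necessary already for noiseless rewards \citep{jia24}, but we do not
know whether the factor $K\ln M$ is. Finally, all our algorithms
enumerate $F$, and it would be useful to hold the duels through a
regression oracle.

\appendix

\section{Mirror Descent Inequalities}

\begin{lemma}[see \citealp{foster16,bubeck17}]\label{lem:omd}
In each update below, let $\nu_t$ normalize the new iterate to a
positive probability vector. The inequalities hold for every sequence
and every number of steps.
\begin{enumerate}
\item Let $P_1$ be uniform on $M$ points and
$1/P_{t+1}(g)=1/P_t(g)+\eta(\hat\ell_t(g)-\nu_t)$, where
$\eta P_t(g)\hat\ell_t(g)\ge-1/2$. For every positive probability
vector $u$,
\[
 \sum_t\ip{P_t-u}{\hat\ell_t}\le\frac1\eta\sum_g\ln\frac1{Mu(g)}
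 +\eta\sum_{t,g}P_t(g)^2\hat\ell_t(g)^2 .
\]
\item Let $Q_{t+1}(i)=Q_t(i)\exp(\eta_i(\hat y_t(i)-\nu_t))$, where
$\eta_i>0$ and $\eta_i\hat y_t(i)\le1$. For every index $i^*$,
\[
 \sum_t\bigl[\hat y_t(i^*)-\ip{Q_t}{\hat y_t}\bigr]
 \le\frac1{\eta_{i^*}}\ln\frac1{Q_1(i^*)}+\sum_i\frac{Q_1(i)}{\eta_i}
 +\sum_{t,i}\eta_iQ_t(i)\hat y_t(i)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be convex with Bregman divergence $D$. If $u,P,P'$ are
probability vectors and
$\nabla\Phi(P')=\nabla\Phi(P)-\lambda+\nu\one$, then
\[
 \ip{P-u}{\lambda}=D(u,P)-D(u,P')+\bigl[\ip{P-P'}{\lambda}-D(P',P)\bigr].
\]
The first two terms telescope. We bound the bracket one coordinate at
a time, maximizing over $x=P'(i)/P(i)>0$.

For part~1, take $\Phi(P)=-\frac1\eta\sum_i\ln P(i)$ and
$\lambda=\hat\ell_t$. With $\theta=\eta P(i)\lambda(i)\ge-1/2$,
coordinate $i$ contributes
\[
 \tfrac1\eta\bigl[\theta(1-x)-(x-1-\ln x)\bigr]
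 \le\tfrac1\eta\bigl[\theta-\ln(1+\theta)\bigr]\le\theta^2/\eta .
\]
Also $D(u,P_1)=\frac1\eta\sum_g\ln(1/(Mu(g)))$.

For part~2, take $\Phi(P)=\sum_iP(i)\ln P(i)/\eta_i$ and
$\lambda=-\hat y_t$. With $\theta=\eta_i\hat y_t(i)\le1$, coordinate
$i$ contributes
\[
 \frac{P(i)}{\eta_i}\bigl[\theta(x-1)-(x\ln x-x+1)\bigr]
 \le\frac{P(i)}{\eta_i}\bigl[e^\theta-1-\theta\bigr]
 \le\frac{P(i)\theta^2}{\eta_i}.
\]
For the point mass $u$ at $i^*$, the divergence $D(u,Q_1)$ is at most
the sum of the first two terms in the statement.
\end{proof}

\end{document}
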